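# Optimal Asynchronous Primal-Dual Algorithms with Two Convex Combinations for General Convex-Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms with convex combination center each proximal step at an average of earlier iterates. We show that, with suitable weights, this device solves convex-concave saddle-point problems asynchronously at the best possible rate. The coupling function is a sum of terms, each evaluated by its own worker under arbitrary delays. For every pattern of delays, we determine the minimax duality gap of deterministic first-order methods up to an absolute constant. It is the squared diameter of the domain times the minimum of an explicit quadratic energy. One algorithm, with a constant step size and no advance knowledge of the delays, attains this value within a logarithmic factor on all patterns simultaneously. Its iterates converge whenever every worker keeps replying. For finite-sum composite minimization we prove the corresponding accelerated upper and lower bounds, with a cubic energy. The gain over synchronization can be proportional to the number of workers.

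**Keywords:** primal-dual algorithm; convex combination; asynchronous computation; convergence rate; lower complexity bound

**MSC:** 49M29, 65K10, 65Y05, 90C25, 90C60

## 1. Introduction

We study the saddle-point problem
$$
\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^p}\ \mathcal L(x,y)=g(x)+\sum_{i=1}^M\Phi_i(x,y)-f^*(y), \tag{1}
$$
where $g$ and $f^*$ are proper, closed and convex, and each $\Phi_i$ is convex-concave with an $L_i$-Lipschitz gradient. The terms may represent groups of nonlinear constraints or data held on different machines. We also treat the composite problem
$$
\min_{x\in\mathbb R^q}\ P(x)=g(x)+\sum_{i=1}^M h_i(x), \tag{2}
$$
where each $h_i$ is convex with an $L_i$-Lipschitz gradient.

Worker $i$ evaluates the gradient of the $i$th term, and a coordinator performs the proximal steps. Evaluation times may vary arbitrarily. Waiting for every worker lets the slowest one set the pace, while using outdated gradients can destabilize a saddle-point iteration. We ask what accuracy is attainable for a given pattern of evaluation times, and how to attain it.

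### 1.1 Notation

Write $u=(x,y)$, $G(u)=g(x)+f^*(y)$ and $F_i=(\nabla_x\Phi_i,-\nabla_y\Phi_i)$. For problem (2), read $u=x$, $G=g$ and $F_i=\nabla h_i$. Put $L=\sum_iL_i$ and $L_{\min}=\min_iL_i>0$. For $\hat u=(\hat x,\hat y)$ and $v=(x,y)$, let
$$\operatorname{Gap}(\hat u,v)=\mathcal L(\hat x,y)-\mathcal L(x,\hat y).$$
The *error* of an output is $\sup_{v\in\operatorname{dom}G}\operatorname{Gap}(\hat u,v)$ for (1), and $P(\hat x)-\inf P$ for (2). Norms are Euclidean, and $w(I)=\sum_{n\in I}w_n$.

### 1.2 Related Work

Malitsky's golden ratio algorithm [1] uses a geometrically weighted average of the iterates as its proximal center. Chang, Yang and Zhang [2] developed a primal-dual version for general coupling. Liu, Liu and Li [3] added a second convex combination to gain freedom in the weights. These methods are synchronous. Wei, Cai and Diakonikolas [4] combine a golden ratio step with delayed information in a fixed cyclic order.

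Asynchronous projective splitting converges for monotone inclusions under bounded delays [5, 6]. Optimistic online methods with delayed feedback are analyzed in [7]. The minimax round complexity of delayed methods for monotone variational inequalities is the subject of [8], and we claim nothing new for a single operator ($M=1$).

For problem (2), Mishchenko, Iutzeler and Malick [9] allow unbounded delays and measure progress in epochs, each of which requires replies from all workers. Wu et al. [10] adapt step sizes to observed delays. Optimal time complexities for parallel stochastic optimization appear in [11, 12]. In their heterogeneous setting, the noise-free part of the bound is governed by the slowest worker. Sliding methods [13, 14] evaluate different terms at different frequencies, but the algorithm prescribes the order of evaluation.

Our proofs use several known ideas. Predicting an operator value and correcting it later follows [15, 7]. Evaluating a slow term at an average of fast iterates comes from sliding. Acceleration through gradients at running averages follows [16, 17]. The lower bounds use the resisting-oracle technique [18, 19].

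### 1.3 Motivation and Contributions

The discussion in [3] treats weight on old iterates as something that theory demands and experiments tend to disfavor. We identify something that this weight buys: tolerance of outdated gradients. Roughly, a weight of order $j^{-2}$ on the iterate of age $j$ allows a fraction $1/j$ of the coupling to be $j$ iterations old.

Divide time into slots $1,\dots,N$. The successive evaluations of worker $i$ partition the slots into intervals, called *rounds*. Denote this partition by $\mathcal R_i$, and call $(\mathcal R_1,\dots,\mathcal R_M)$ the *schedule*. For $s\in\{1,2\}$, define its energy by
$$
\mathcal E_s=\min\Big\{\sum_{i=1}^ML_i\sum_{I\in\mathcal R_i}w(I)^{s+1}\ :\ w\in\mathbb R^N_+,\ \sum_nw_n=1\Big\}. \tag{3}
$$

**Main Theorem.** *Take $s=1$ for problem (1) and $s=2$ for problem (2), on domains of diameter at most $D$. There are absolute constants $c,C>0$ such that the following hold for all $M$, all $L_i$ and every schedule.*

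1. *In sufficiently high dimension, every deterministic method has worst-case error at least $c\,\mathcal E_sD^2$, even if it knows the schedule (Theorem 5).*
2. *A method that knows the schedule achieves error at most $C\,\mathcal E_sD^2$ (Theorems 3 and 4).*
3. *Algorithm 1 for (1) and Algorithm 2 for (2) know neither the schedule nor $N$, and achieve error at most $C\ln(2L/L_{\min})\,\mathcal E_sD^2$ (Theorems 1 and 4).*

For equal $L_i$, the logarithm is $\ln(2M)$. The iterates of Algorithm 1 also converge under unbounded delays, without strong convexity or a bounded domain (Theorem 2). To our knowledge, matching bounds for each individual schedule were not previously available for either problem.

### 1.4 Organization

Section 2 specifies the model and a rule for deciding when to iterate. Section 3 treats problem (1), and Section 4 treats problem (2). Section 5 proves the lower bounds. Section 6 evaluates the energy on examples, and Section 7 concludes.

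## 2. Assumptions and Preliminaries

**Assumption 1.** Each $\Phi_i$ is differentiable, convex in $x$ and concave in $y$ on $\operatorname{dom}G$, and $F_i$ is $L_i$-Lipschitz there.

**Assumption 2.** The coordinator knows $G$, the constants $L_i$, a point $u_0\in\operatorname{dom}G$ and the values $F_i(u_0)$. A point sent to worker $i$ during a round is answered, with the value of $F_i$, at the beginning of that worker's next round. The output is formed in slot $N$.

The initial values cost one synchronization. One reply from each worker is unavoidable, because $F_i$ may contain an arbitrary constant.

Any asynchronous execution with one worker per term gives a schedule: begin a new slot whenever a reply arrives. Our algorithms send one point per round, at its beginning. Our lower bounds allow several points, sent at any time in the round.

Fix $s\in\{1,2\}$ and put
$$\kappa=(s+1)2^s,\qquad H=\big\lceil (L/L_{\min})^{1/s}\big\rceil .$$
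Thus $\kappa=4$ for $s=1$ and $\kappa=12$ for $s=2$.

We define *active* slots recursively. Let $a_i(n)$ count the active slots that precede $n$ in the current round of worker $i$. Slot $n$ is active if
$$
\sum_iL_i\,a_i(n)^s<L. \tag{4}
$$
This test uses only the past, and slot 1 is always active. Number the active slots $m=1,\dots,T$ and call them *iterations*.

An *$i$-block* is the set of iterations in one round of worker $i$, provided this set is nonempty. Every integer outside $[1,T]$ is declared a singleton block. For a finite interval $J\subset\mathbb Z$, let
$$\sigma_i(J)=\sum_{i\text{-blocks }B}|B\cap J|^{s+1}.$$

**Lemma 1.** *The following statements hold.*

(i) *Every block has at most $H$ elements.*

(ii) *$\sum_iL_i\sigma_i(J)\le\kappa L|J|$ for every finite interval $J$.*

(iii) *$L/(\kappa T)^s\le\mathcal E_s\le\kappa L/T^s$.*

*Proof.* (i) At the last iteration of an $i$-block $B$, condition (4) gives $L_i(|B|-1)^s<L$.

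(ii) Let $\pi_i(m)\ge1$ be the position of $m$ in its $i$-block. By (4) and $(a+1)^s\le2^{s-1}(a^s+1)$, we have $\sum_iL_i\pi_i(m)^s\le2^sL$ for every integer $m$. Sum over $m\in J$ and use $\sum_{j=1}^rj^s\ge r^{s+1}/(s+1)$.

(iii) Let $\mu$ be the indicator vector of the active slots. The choice $w=\mu/T$ and part (ii) give the upper bound.

Let $I_i(n)$ be the round of worker $i$ containing $n$. Every slot satisfies $\sum_iL_i\mu(I_i(n))^s\ge L$. For an inactive slot this follows from the failure of (4). For an active slot, each count is at least one. Averaging against a probability vector $w$ and applying Hölder's inequality and (ii), we get
$$
L\le\sum_{i,I}L_iw(I)\mu(I)^s\le\Big(\sum_{i,I}L_iw(I)^{s+1}\Big)^{\frac1{s+1}}(\kappa LT)^{\frac s{s+1}} .
$$
This is the lower bound. ∎

The next lemma is used when the schedule is known. Write $I_{i,j}$ for the $j$th round of worker $i$, taking it to be empty if there is no such round. Let $j_i(n)$ be the index of the round containing $n$.

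**Lemma 2.** *There is a set of at least $T/2$ active slots, with indicator $\mu'$, such that each of its slots $n$ satisfies*
$$
\sum_iL_i\sum_{j=j_i(n)-1}^{j_i(n)+2}\mu'(I_{i,j})^s\le8\kappa L. \tag{5}
$$
*Property (5) is inherited by subsets.*

*Proof.* Sum the left side of (5), with $\mu$ in place of $\mu'$, over all active slots. By $ab^s\le(a^{s+1}+sb^{s+1})/(s+1)$ and Lemma 1(ii), the result is at most $4\kappa LT$. Hence at least half of the summands are at most $8\kappa L$. Keep those slots. Removing slots can only decrease the counts. ∎

## 3. The Proposed Algorithm and Convergence Analysis

All our methods are instances of one scheme. It performs iterations $1,\dots,T$ in a chosen set of slots, with blocks defined by that set. Put $u_m=u_0$ for $m\le0$.

Choose weights $c_{lk}\ge0$ for $l<k$ such that
$$
\sum_{l\le m<k}c_{lk}=\Lambda\quad\text{and}\quad c_{m,m+1}>0\qquad(0\le m\le T). \tag{6}
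$$
We call the sum in (6) the weight *crossing* $m$.

Each worker $i$ and iteration $m$ have a target $\omega_{i,m}$, which becomes known only later, and a prediction $\hat\omega_{i,m}$. The discrepancy $e_{i,m}=\omega_{i,m}-\hat\omega_{i,m}$ is distributed over later iterations by a probability vector $\beta_i(m,\cdot)$. Given numbers $\lambda_m>0$, the scheme is
$$
\begin{aligned}
\tau_m&=\Big(\sum_{l<m}c_{lm}\Big)^{-1},\qquad z_m=\tau_m\sum_{l<m}c_{lm}u_l,\\
d_{i,m}&=\lambda_m\hat\omega_{i,m}+\sum_{l=1}^{m-1}\beta_i(l,m)\lambda_le_{i,l},\\
u_m&=\operatorname{Prox}_{\tau_m\lambda_mG}\Big(z_m-\tau_m\sum_id_{i,m}\Big).
\end{aligned}\tag{7}
$$
The last line is one proximal step for $g$ and one for $f^*$.

The proximal center $z_m$ is the first convex combination. The second is the point at which a worker evaluates its operator. For $m$ in the $i$-block $B$, set
$$
\bar u_B=\frac1{|B|}\sum_{l\in B}u_l,\qquad\omega_{i,m}=F_i(\bar u_B). \tag{8}
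$$
Let $B^-$ and $B^+$ be the preceding and following $i$-blocks. With $b=\min B^--1$ and $r=m-b$, define
$$
\hat\omega_{i,m}=\frac1r\sum_{l=b-r+1}^{b}\omega_{i,l}, \tag{9}
$$
$$
\beta_i(m,k)=\frac1{|B|+|B^+|}\quad\text{if }\ 0<k-\max B^+\le|B|+|B^+|, \tag{10}
$$
and $\beta_i(m,k)=0$ otherwise. Finally, let
$$
c_{lk}=\frac{c_0L}{(k-l+1)^2}\quad\text{if }\ 2\le k-l+1\le5H, \tag{11}
$$
and $c_{lk}=0$ otherwise. These weights give a constant step size and satisfy (6) with
$$\Lambda=c_0L\sum_{t=2}^{5H}\frac{t-1}{t^2}\le c_0L\ln(5H).$$

> **Algorithm 1: Asynchronous primal-dual algorithm with two convex combinations**
>
> **Initialization.** Set $s=1$, $c_0=400$ and $\lambda_m\equiv1$.
>
> **In each slot:**
>
> **Step 1.** Store the reply of every worker that begins a new round. If its previous round contained a block $B$, send it $\bar u_B$. Otherwise send it the latest iterate.
>
> **Step 2.** If (4) holds, perform one iteration of (7) using (8)–(11).
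>
> **Output.** $\hat u=\frac1T\sum_{m=1}^Tu_m$.

**Remark 1.** The target of a block in round $j$ is available from round $j+2$ onward. Hence (9) and (10) use only replies already received. The targets of the last two blocks do not affect $u_1,\dots,u_T$, so cutting the schedule at slot $N$ does not change the run. The step size is at least $1/(260L)$, whatever the delays.

### 3.1 Fundamental Properties

Fix $v\in\operatorname{dom}G$. Let $\tilde u_m=u_m$ for $m\le T$ and $\tilde u_m=v$ for $m>T$. Put
$$\Delta_{lk}=\|\tilde u_l-\tilde u_k\|^2,\qquad\rho_{i,l}=\Big(\sum_k\beta_i(l,k)\Delta_{lk}\Big)^{1/2}.$$

**Lemma 3.** *Under (6), scheme (7) satisfies*
$$
\begin{aligned}
&\sum_{m=1}^T\lambda_m\Big[G(u_m)-G(v)+\sum_i\langle\omega_{i,m},u_m-v\rangle\Big]\\
&\qquad\le\frac\Lambda2\|u_0-v\|^2-\frac12\sum_{l<k}c_{lk}\Delta_{lk}+\sum_i\sum_{l=1}^T\lambda_l\|e_{i,l}\|\rho_{i,l}.
\end{aligned}\tag{12}
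$$

*Proof.* The optimality condition of the proximal step gives
$$
\begin{aligned}
&\lambda_m\big(G(u_m)-G(v)\big)+\sum_i\langle d_{i,m},u_m-v\rangle\\
&\qquad\le\frac12\sum_{l<m}c_{lm}\big(\|u_l-v\|^2-\|u_m-v\|^2-\|u_l-u_m\|^2\big).
\end{aligned}\tag{13}
$$
Subtracting (6) at $m-1$ from (6) at $m$ shows that $\sum_{l<m}c_{lm}=\sum_{k>m}c_{mk}$. The right sides of (13) therefore sum to
$$
\frac\Lambda2\|u_0-v\|^2-\frac12\sum_{l\le T<k}c_{lk}\|u_l-v\|^2-\frac12\sum_{l<k\le T}c_{lk}\|u_l-u_k\|^2 .
$$
This equals the first two terms on the right of (12).

Since $\tilde u_k-v=0$ for $k>T$, we also have
$$
\sum_{m=1}^T\langle d_{i,m},u_m-v\rangle=\sum_{l=1}^T\lambda_l\Big[\langle\omega_{i,l},u_l-v\rangle+\sum_k\beta_i(l,k)\langle e_{i,l},\tilde u_k-u_l\rangle\Big].
$$
The inner sum has absolute value at most $\|e_{i,l}\|\rho_{i,l}$. ∎

Suppose now that each prediction $\hat\omega_{i,k}$ is a convex combination of values of $F_i$ at convex combinations of earlier iterates. Let $\alpha_i(l,k)$ be the resulting total weight of $u_l$, so that $\sum_{l<k}\alpha_i(l,k)=1$ for $1\le k\le T$. Let $\gamma_i(l,k)=1/|B|$ if $l<k$ lie in the same $i$-block $B$. Undefined entries are zero. Set
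$$c^0_{lk}=\sum_iL_i\big(\alpha_i(l,k)+\gamma_i(l,k)+2\beta_i(l,k)\big).$$

**Lemma 4.** *With such predictions, targets (8) and $\lambda_m\equiv1$, the average $\hat u$ satisfies*
$$
T\operatorname{Gap}(\hat u,v)+\frac12\sum_{l<k}(c_{lk}-c^0_{lk})\Delta_{lk}\le\frac\Lambda2\|u_0-v\|^2. \tag{14}
$$

*Proof.* Write $v=(x,y)$. For $u'=(x',y')$, convexity and concavity give
$$\langle F_i(u'),u'-v\rangle\ge\Phi_i(x',y)-\Phi_i(x,y').$$
The right side is convex in $u'$. Summing over the blocks in $[1,T]$ and using Jensen's inequality,
$$
\sum_{m=1}^T\langle\omega_{i,m},u_m-v\rangle=\sum_B|B|\langle F_i(\bar u_B),\bar u_B-v\rangle\ge T\big(\Phi_i(\hat x,y)-\Phi_i(x,\hat y)\big).
$$
So the left side of (12) is at least $T\operatorname{Gap}(\hat u,v)$.

For $m\in B$, compare both the target and the prediction with $F_i(u_m)$:
$$\|e_{i,m}\|\le L_i\|\bar u_B-u_m\|+L_i\Big(\sum_l\alpha_i(l,m)\Delta_{lm}\Big)^{1/2}.$$
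Young's inequality gives
$$\|e_{i,m}\|\rho_{i,m}\le\frac{L_i}2\Big(\|\bar u_B-u_m\|^2+\sum_l\alpha_i(l,m)\Delta_{lm}+2\rho_{i,m}^2\Big).$$
Moreover, $\sum_{m\in B}\|\bar u_B-u_m\|^2=|B|^{-1}\sum_{l<k\text{ in }B}\Delta_{lk}$. Hence the last term of (12) is at most $\frac12\sum c^0_{lk}\Delta_{lk}$. ∎

The next lemma shows that one fixed set of weights dominates the errors caused by every schedule.

**Lemma 5.** *Let the iterations be chosen by (4), let $l<k$, and put $t=k-l+1$.*

(i) *For (10), $\beta_i(l,k)\le2/t$, and $\beta_i(l,k)=0$ if $t>4H$. Furthermore,*
$$\sum_{i:\ \beta_i(l,k)>0}L_i\le4^{s+1}\kappa L/t^s.$$

(ii) *For Algorithm 1, $c^0_{lk}\le368L/t^2$, and $c^0_{lk}=0$ if $t>5H$.*

*Proof.* (i) Suppose that $\beta_i(l,k)>0$ and $l\in B$. Then $t\le2(|B|+|B^+|)\le4H$, which proves the first two claims.

The interval $B\cup B^+$ contains $l$ and has at least $t/2$ elements. It therefore meets $J^*=[l-t+1,l+t-1]$ in at least $t/2$ elements. These lie in two blocks, so $\sigma_i(J^*)\ge2(t/4)^{s+1}$. Apply Lemma 1(ii) with $|J^*|<2t$.

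(ii) Part (i) gives $\sum_iL_i\beta_i(l,k)\le128L/t^2$. Let $J=[l,k]$.

If $\gamma_i(l,k)>0$, then $t\le H$, $\gamma_i(l,k)\le1/t$ and $\sigma_i(J)=t^2$. Lemma 1(ii) gives $\sum_iL_i\gamma_i(l,k)\le4L/t^2$.

Suppose that $\alpha_i(l,k)>0$. Let $W=[b-r+1,b]$ be the window in (9) for $m=k$, and let $B'$ be the block containing $l$. Then $B'$ meets $W$, and
$$\alpha_i(l,k)=\frac{|B'\cap W|}{r|B'|}\le\frac1{\max\{r,|B'|\}}.$$
Put $r'=|B'\cap J|$. Since $J\subset B'\cup W\cup[b+1,k]$, we have $t\le r'+2r\le5H$, and hence $\alpha_i(l,k)\le3/t$.

The $r$ elements of $[b+1,k]$ lie in two blocks other than $B'$. By the Cauchy–Schwarz inequality,
$$\sigma_i(J)\ge r'^2+r^2/2\ge(r'+2r)^2/9\ge t^2/9 .$$
Lemma 1(ii) now gives $\sum_iL_i\alpha_i(l,k)\le108L/t^2$. Finally, $108+4+2\cdot128=368$. ∎

### 3.2 Sublinear Convergence Rate and Global Convergence

**Theorem 1 (Rate for an unknown schedule).** *For every schedule and every $v\in\operatorname{dom}G$, Algorithm 1 satisfies*
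$$\operatorname{Gap}(\hat u,v)\le\frac{200L\ln(5H)}T\|u_0-v\|^2\le800\ln(5H)\,\mathcal E_1\|u_0-v\|^2 .$$

*Proof.* Lemma 5 gives $c_{lk}\ge c^0_{lk}$. Apply (14) and Lemma 1(iii). ∎

**Theorem 2 (Global convergence).** *Suppose that (1) has a saddle point. On every infinite schedule whose rounds are all finite, the iterates of Algorithm 1 converge to a saddle point.*

*Proof.* There are infinitely many iterations. Otherwise all counts $a_i(n)$ would eventually vanish, and (4) would hold again.

Apply (14), for each $T$, with $v$ a saddle point. The gap is nonnegative and $c_{m,m+1}-c^0_{m,m+1}\ge8L$, so
$$\|u_T-v\|^2+\sum_{m=1}^T\|u_m-u_{m-1}\|^2\le50\ln(5H)\|u_0-v\|^2 .$$
Thus the iterates are bounded, and the numbers $\delta_m=\sum_{|j-m|\le10H}\|u_j-u_{j-1}\|$ are square summable.

From now on, blocks refer to the infinite run. All averaging windows have bounded length, so for $m\in B$ the vectors
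$$z_m-u_m,\qquad\bar u_B-u_m,\qquad e_{i,m},\qquad d_{i,m}-F_i(u_m)$$
are $O(\delta_m)$. By (7), the distance from $0$ to $\partial G(u_m)+\sum_iF_i(u_m)$ tends to zero. The graph of $\partial G$ is closed and each $F_i$ is Lipschitz, so every cluster point is a saddle point.

Fix a cluster point $u^*$ and set $V_m=\frac12\sum_{l\le m<k}c_{lk}\|u_l-u^*\|^2$. Then $V_m\to0$ along a subsequence. From (13) and $-\sum_iF_i(u^*)\in\partial G(u^*)$, we obtain
$$V_m\le V_{m-1}-\sum_i\langle d_{i,m}-F_i(u^*),u_m-u^*\rangle .$$
For $m$ in the $i$-block $B$, split the $i$th inner product as
$$
\langle d_{i,m}-\omega_{i,m},u_m-u^*\rangle+\langle F_i(\bar u_B)-F_i(u^*),u_m-\bar u_B\rangle+\langle F_i(\bar u_B)-F_i(u^*),\bar u_B-u^*\rangle ,
$$
and sum over $J=[m_0+1,m_1]$.

The third term is nonnegative by monotonicity. The second sums to zero on complete blocks, leaving at most $2H$ terms of size $O(\delta_m)$. The first sums to
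$$\sum_{l<k}\beta_i(l,k)\big[\mathbf 1_{k\in J}\langle e_{i,l},u_k-u^*\rangle-\mathbf 1_{l\in J}\langle e_{i,l},u_l-u^*\rangle\big].$$
Pairs with both indices in $J$ contribute $O(\sum_{l>m_0}\delta_l^2)$ in total. Boundedly many pairs with nonzero weight have exactly one index in $J$, and each contributes $O(\delta_l)$.

Consequently, $\sup_{m_1>m_0}V_{m_1}\le V_{m_0}+o(1)$ as $m_0\to\infty$. It follows that $V_m\to0$, and hence $u_m\to u^*$. ∎

**Remark 2.** The additional combination of [3] can be included. Replace $z_m$ by $au_{m-1}+(1-a)z_m$ and the step size $\tau$ by $(1-a)\tau$, where $a\in[0,1)$. This adds $a/((1-a)\tau)$ to $c_{m-1,m}$ and to $\Lambda$, and both proofs apply with the new $\Lambda$. In particular, $a=1-1/\ln(5H)$ changes the rate only by an absolute constant.

The logarithm in Theorem 1 is the cost of reserving weight for every delay scale. When the schedule is known, weight can be placed only where it is needed.

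**Theorem 3 (Rate for a known schedule).** *For every schedule, some instance of (7) satisfies*
$$\operatorname{Gap}(\hat u,v)\le520\,\mathcal E_1\|u_0-v\|^2\qquad\text{for all }v\in\operatorname{dom}G.$$

*Proof.* Iterate only in the $T'\ge T/2$ slots given by Lemma 2. Use Step 1 of Algorithm 1, targets (8) and $\lambda_m\equiv1$.

As the prediction, take the worker's most recent reply, or $F_i(u_0)$ during its first round. If iteration $l$ lies in round $j$, concentrate $\beta_i(l,\cdot)$ on the first iteration in a round with index at least $j+2$. If there is none, use $T'+1$.

We bound the weight of $c^0$ crossing $m$. Fix $i$ and write $n_j=\mu'(I_{i,j})$.

* If iteration $m+1$ lies in round $j$, predictions in rounds $j+3$ and later involve only iterates of index at least $m+1$. So the crossing weight of $\alpha_i$ is at most $n_j+n_{j+1}+n_{j+2}$. It is zero for $m=T'$.
* If iteration $m$ lies in round $j$, the crossing weight of $\gamma_i$ is at most $n_j$, and that of $\beta_i$ is at most $n_{j-1}+n_j$. Both are zero for $m=0$.

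By (5), the crossing weight of $c^0$ is at most $32L(1+1+2)=128L$. Increase the entries $c^0_{m,m+1}$ to obtain weights $c\ge c^0$ satisfying (6) with $\Lambda=130L$. Lemma 4 gives
$$\operatorname{Gap}(\hat u,v)\le\frac{65L}{T'}\|u_0-v\|^2\le\frac{130L}{T}\|u_0-v\|^2.$$
Lemma 1(iii) completes the proof. ∎

## 4. Accelerated Algorithm for Composite Convex Optimization

In this section $s=2$. Each $h_i$ is convex with an $L_i$-Lipschitz gradient on $\mathbb R^q$, and $\operatorname{dom}g$ has diameter at most $D$. Put
$$A_m=\frac{m(m+1)}2,\qquad\bar x_m=\frac1{A_m}\sum_{l=1}^ml\,u_l,\qquad\bar x_0=u_0 .$$

For a fixed worker $i$, let $B_1,B_2,\dots$ be its blocks in $[1,T]$. Let $b_j=\max B_j$, with $b_0=b_{-1}=0$, and let $p_j=\nabla h_i(\bar x_{b_j})$. We use (7) with
$$\lambda_m=m,\qquad\omega_{i,m}=p_j,\qquad\hat\omega_{i,m}=p_{j-2}\qquad(m\in B_j). \tag{15}$$

> **Algorithm 2: Accelerated asynchronous algorithm for problem (2)**
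>
> **Initialization.** Set $s=2$ and $c_0=25000$.
>
> **In each slot:**
>
> **Step 1.** Store the reply of every worker that begins a new round, and send it the current $\bar x_m$.
>
> **Step 2.** If (4) holds, perform one iteration of (7) using (10), (11) and (15).
>
> **Output.** $\bar x_T$.

Call an index $j\ge1$ *irregular* if $b_j>2b_{j-2}$. With $B_0=\varnothing$, an irregular index satisfies
$$b_j<2\big(|B_j|+|B_{j-1}|\big),\qquad\big[2(|B_j|+|B_{j-1}|)\big]^3\le32\big(|B_j|^3+|B_{j-1}|^3\big). \tag{16}$$
Define
$$\Gamma=\sum_iL_i\sum_{j\text{ irregular for }i}b_j^2.$$

**Lemma 6.** *Consider (7) with (15). Let $B_i(l)$ be the $i$-block containing $l$, and suppose that*
$$c_{lk}\ge32\sum_iL_i|B_i(l)|\,\beta_i(l,k). \tag{17}$$
*Then $A_T\big(P(\bar x_T)-\inf P\big)\le(\Lambda/2+\Gamma/64)D^2$.*

*Proof.* Fix $i$ and $v\in\operatorname{dom}g$. Smoothness and convexity give
$$
\begin{aligned}
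h_i(\bar x_{b_j})-h_i(\bar x_{b_{j-1}})&\le\langle p_j,\bar x_{b_j}-\bar x_{b_{j-1}}\rangle-\frac{\|p_j-p_{j-1}\|^2}{2L_i},\\
h_i(\bar x_{b_j})-h_i(v)&\le\langle p_j,\bar x_{b_j}-v\rangle .
\end{aligned}
$$
Multiply these by $A_{b_{j-1}}$ and $A_{b_j}-A_{b_{j-1}}$, respectively, and sum over $j$. With $Z_i=\sum_jb_{j-1}^2\|p_j-p_{j-1}\|^2$, this gives
$$A_T\big(h_i(\bar x_T)-h_i(v)\big)\le\sum_{m=1}^Tm\langle\omega_{i,m},u_m-v\rangle-\frac{Z_i}{4L_i}. \tag{18}$$

By the Young and Cauchy–Schwarz inequalities,
$$\sum_{l\in B_j}l\|e_{i,l}\|\rho_{i,l}\le\frac{b_j^2\|p_j-p_{j-2}\|^2}{64L_i}+16L_i|B_j|\sum_{l\in B_j}\rho_{i,l}^2 . \tag{19}$$
By (17), the last terms in (19) sum to at most $\frac12\sum c_{lk}\Delta_{lk}$.

If $j$ is not irregular, then
$$b_j^2\|p_j-p_{j-2}\|^2\le8b_{j-1}^2\|p_j-p_{j-1}\|^2+8b_{j-2}^2\|p_{j-1}-p_{j-2}\|^2 .$$
For these indices, the first terms on the right of (19) sum to at most $Z_i/(4L_i)$. For irregular indices we use $\|p_j-p_{j-2}\|\le L_iD$. Their total over all workers is at most $\Gamma D^2/64$.

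Combine these estimates with (12), (18) and Jensen's inequality for $g$. ∎

**Theorem 4 (Accelerated rates).** *For every schedule, Algorithm 2 satisfies*
$$P(\bar x_T)-\inf P\le25100\,\ln(5H)\,\frac{LD^2}{T^2}.$$
*If the schedule is known, some instance of (7) has error at most $51200\,LD^2/T^2$. In both bounds, $L/T^2\le144\,\mathcal E_2$.*

*Proof.* The last assertion is Lemma 1(iii).

*Unknown schedule.* For (10) we have $|B_i(l)|\beta_i(l,k)\le1$. Lemma 5(i) therefore bounds the right side of (17) by $32\cdot768L/t^2$, where $t=k-l+1$, and shows that it vanishes for $t>4H$. So (17) holds.

Consider the irregular indices with $2^r\le b_j<2^{r+1}$. By (16) and Lemma 1(ii), their contribution to $\Gamma$ is at most
$$2^{-r}\cdot64\sum_iL_i\sigma_i([1,2^{r+1}])\le1536L .$$
Irregular indices have $b_j<4H$. Hence at most $\log_2(8H)\le2\ln(5H)$ values of $r$ occur, and $\Gamma\le3072L\ln(5H)$. Lemma 6 and $A_T\ge T^2/2$ give the first bound.

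*Known schedule.* Start with the $T'\ge T/2$ slots of Lemma 2. Discard the first $o$ of them, where $0\le o<\lceil T'/2\rceil$. There are at least $T/4$ choices of $o$, and each leaves at least $T/4$ iterations.

Denote the blocks before this last deletion by $B_j$. As $o$ varies, the new endpoint $b_j-o$ takes distinct values. If the block is irregular after deletion, this value lies between $1$ and $2(|B_j|+|B_{j-1}|)$. By (16) and Lemma 1(ii), the sum of $\Gamma$ over all $o$ is therefore at most $64\cdot12LT$. Choose $o$ with $\Gamma\le3072L$.

Use (15) with the vectors $\beta_i$ from the proof of Theorem 3. If iteration $m$ lies in round $j$, only corrections from rounds $j-1$ and $j$ cross $m$. By (5), the right side of (17) has crossing weight at most $32\cdot96L$.

Increase the entries $(m,m+1)$ to obtain (6) with $\Lambda=3100L$. Lemma 6 then bounds the error by
$$\frac{(1550+48)LD^2}{T^2/32}\le51200\,\frac{LD^2}{T^2}.\qquad∎$$

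## 5. Matching Lower Bounds

The hard instances have one coordinate per slot, together with one final coordinate that cannot be reached in time. The coordinates must carry different masses, which we obtain by duality from (3). For a round $I$, put $I^+=I\cup\{\max I+1\}$.

**Lemma 7.** *Let $\eta=\mathcal E_s/(4\kappa)$. There is a strictly positive probability vector $\nu\in\mathbb R^{N+1}$, with $\nu_1\ge1/4$, such that every $\phi\in\mathbb R^{N+1}$ satisfies*
$$
\sum_iL_i\sum_{I\in\mathcal R_i}\min_{\theta\in\mathbb R}\sum_{n\in I^+}\nu_n|\phi_n-\theta|^s\ge\eta\,|\phi_{N+1}-\phi_1|^s. \tag{20}
$$

*Proof.* Suppose that $\phi_{N+1}-\phi_1=1$. For arbitrary numbers $\theta_{i,I}$, put
$$U_n=\sum_i\ \sum_{I\in\mathcal R_i:\ n\in I^+}L_i|\phi_n-\theta_{i,I}|^s .$$
Let $\bar\phi_n=\max_{k\le n}\phi_k$ and $w_n=\bar\phi_{n+1}-\bar\phi_n$. Then $W=\sum_{n=1}^Nw_n\ge1$.

The intervals $[\bar\phi_n,\bar\phi_{n+1}]$ with $n\in I$ tile an interval of length $w(I)$. Each nondegenerate one is contained in $[\phi_n,\phi_{n+1}]$. The integral of $|t-\theta|^s$ over an interval of length $\ell$ is at least $\ell^{s+1}/\kappa$. Therefore
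$$w(I)^{s+1}\le\kappa\sum_{n\in I}w_n\big(|\phi_n-\theta_{i,I}|^s+|\phi_{n+1}-\theta_{i,I}|^s\big).$$
Summing with weights $L_i$ gives $\mathcal E_sW^{s+1}\le2\kappa W\max_nU_n$. Thus $\max_nU_n\ge2\eta$.

Each $U_n$ is convex in $(\phi,\theta)$. By the minimax theorem on the compact simplex, there is a probability vector $\nu^*$ with $\sum_n\nu^*_nU_n\ge2\eta$ for all such $(\phi,\theta)$. Mix $\nu^*$, the point mass at $1$ and the uniform vector, with weights $\frac12$, $\frac14$ and $\frac14$. Homogeneity gives (20). ∎

**Theorem 5 (Lower bounds).** *Fix a schedule, constants $L_i,D>0$ and an integer $Q\ge0$, and let $d\ge N+2Q+3$. For every deterministic method that sends at most $Q$ points, the following instances exist, each with $u_0=0$ and a domain of diameter $D$:*

(i) *an instance of (1) with $p=q=d$ and biaffine $\Phi_i$, on which the error is at least $\mathcal E_1D^2/128$;*

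(ii) *an instance of (2) with $q=d$ and quadratic $h_i$, on which the error is at least $\mathcal E_2D^2/2304$.*

*Proof.* We first construct the instances on $\mathbb R^{N+1}$, and then hide their coordinates. Let $\mathbf e_n$ be the coordinate vectors. With $\nu$ from Lemma 7, let $\xi=(\sqrt{\nu_n})_n$, a unit vector. Let $\xi_I$ agree with $\xi$ on $I^+$ and vanish elsewhere.

For each worker, the sets $I^+$ of its odd-numbered rounds are pairwise disjoint. The same holds for its even-numbered rounds.

*The saddle-point instance.* Here $s=1$ and $\eta=\mathcal E_1/16$. By linear programming duality, the left side of (20) is the support function of the compact convex set of all sums $\sum_{i,I}\chi_{i,I}$ with
$$\operatorname{supp}\chi_{i,I}\subset I^+,\qquad\sum_n\chi_{i,I}(n)=0,\qquad|\chi_{i,I}(n)|\le L_i\nu_n .$$
By (20), this set contains $\eta(\mathbf e_{N+1}-\mathbf e_1)$. Fix such a representation and put $\zeta_{i,I}(n)=\chi_{i,I}(n)/\xi_n$. Then $\zeta_{i,I}\perp\xi$ and $\|\zeta_{i,I}\|\le L_i\|\xi_I\|$. Define
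$$K_i=\frac12\sum_{I\in\mathcal R_i}\frac{\zeta_{i,I}\xi_I^\top-\xi_I\zeta_{i,I}^\top}{\|\xi_I\|^2},\qquad K=\sum_iK_i .$$

Each fraction is a skew-symmetric matrix of norm at most $L_i$ that maps $\xi$ to $\zeta_{i,I}$. Separating odd and even rounds gives $\|K_i\|\le L_i$. Also,
$$K\xi=\frac{\eta}{2\xi_{N+1}}\mathbf e_{N+1}-\mathbf b,\qquad\mathbf b=\frac\eta{2\xi_1}\mathbf e_1 .$$

Let $R=D/\sqrt8$, and let $g$ and $f^*$ be indicators of the ball of radius $R$. Take $\Phi_i(x,y)=\langle K_ix,y\rangle$, adding $R\langle\mathbf b,y-x\rangle$ to $\Phi_1$. For a feasible output with $\hat x_{N+1}=\hat y_{N+1}=0$, substitution gives
$$\mathcal L(\hat x,R\xi)=\frac{R^2\eta}2,\qquad\mathcal L(R\xi,\hat y)=-\frac{R^2\eta}2 .$$
Its error is at least $R^2\eta=\mathcal E_1D^2/128$.

*The minimization instance.* Here $s=2$ and $\eta=\mathcal E_2/48$. Let $R=D/2$, and let $g$ be the indicator of the ball of radius $R$. Let $\Pi_I$ be the orthogonal projector onto the vectors supported on $I^+$ and orthogonal to $\xi$. Set
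$$h_i(x)=\frac{L_i}6\Big[\sum_{I\in\mathcal R_i}\|\Pi_Ix\|^2+(x_1-R\xi_1)^2\Big].$$
Its Hessian has norm at most $\frac{L_i}3(2+1)=L_i$, and $\inf P=P(R\xi)=0$.

With $\phi_n=x_n/\xi_n$, we have $\|\Pi_Ix\|^2=\min_\theta\sum_{n\in I^+}\nu_n(\phi_n-\theta)^2$. Since $\mathcal E_2\le L$, we also have $L\nu_1\ge\eta$. If $x_{N+1}=0$, then (20) gives
$$P(x)\ge\frac\eta6\big[\phi_1^2+(\phi_1-R)^2\big]\ge\frac{\eta R^2}{12}=\frac{\mathcal E_2D^2}{2304}.$$

*Hiding the coordinates.* Both instances have the following properties, where supports refer to each of the $x$ and $y$ parts.

* The values $F_i(0)$ are supported on $\{1\}$.
* If $I\in\mathcal R_i$ and $u$ is supported on $[1,\max I]$, then $F_i(u)$ is supported on $[1,\max I+1]$.

Replace $\Phi_i(x,y)$ by $\Phi_i(V^\top x,V^\top y)$ and $h_i(x)$ by $h_i(V^\top x)$, where $V\in\mathbb R^{d\times(N+1)}$ has orthonormal columns $\mathbf v_1,\dots,\mathbf v_{N+1}$. Use balls of the same radii in $\mathbb R^d$, so that $G$ does not depend on $V$.

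Fix $\mathbf v_1$. At the end of slot $n$, choose $\mathbf v_{n+1}$ orthogonal to the earlier columns and to both parts of every point sent so far. For $n=N$, also choose it orthogonal to both parts of the output. This is possible because $d>N+2Q+2$.

A point sent during a round $I$ is orthogonal to all columns of index greater than $\max I$. Its reply therefore depends only on $\mathbf v_1,\dots,\mathbf v_{\max I+1}$, which are fixed by the time the reply is due. The resulting transcript is exactly the method's transcript on the final instance.

The output has no component along $\mathbf v_{N+1}$, so the preceding estimates apply. ∎

## 6. Examples

The following estimates hold for both $s=1$ and $s=2$.

**Unequal speeds.** Suppose that worker $i$ needs $d_i\le N$ slots per evaluation. Jensen's inequality over its at most $2N/d_i$ rounds gives a lower bound, and the uniform vector $w$ gives an upper bound:
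$$2^{-s}\sum_i\frac{L_id_i^s}{N^s}\le\mathcal E_s\le\sum_i\frac{L_id_i^s}{N^s}.$$
Synchronizing replaces every $d_i$ by $\max_jd_j$. In the optimal rate, each delay is weighted only by the Lipschitz constant of its own term.

**An unpredictable straggler.** Let $L_i=L/M$, and divide time into periods of length $\ell=\lfloor M^{1/s}\rfloor$, with $\ell$ dividing $N$. In each period one arbitrary worker takes the whole period, while the others reply after every slot. The uniform vector gives
$$\mathcal E_s\le\frac L{N^s}+\frac LM\Big(\frac\ell N\Big)^s\le\frac{2L}{N^s}.$$
Algorithms 1 and 2 therefore match the delay-free rate within a factor $O(\ln(2M))$.

A method that waits for all workers completes only one iteration per period. By Theorem 5, its worst-case error is at least a constant times $\ell^sLD^2/N^s$. This exceeds the optimum by a factor of order $M$.

**Reply counts do not determine accuracy.** Let $M=2$ and $L_1=L_2$. Suppose that worker 1 uses a single round for the first half of the slots, and worker 2 uses a single round for the second half. All other rounds have length one. Each worker replies about $N/2$ times, yet $\mathcal E_s\ge2^{-s-1}L$ for every even $N$.

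## 7. Conclusion

For every asynchronous schedule, the deterministic minimax error is $\Theta(\mathcal E_1D^2)$ for general convex-concave saddle-point problems and $\Theta(\mathcal E_2D^2)$ for composite minimization. Two convex combinations drive the algorithms. Averaged evaluation points let one reply account for many iterations, and an inverse-square average of past iterates absorbs the errors made while waiting for that reply.

We have not determined whether the logarithmic factor can be removed when the schedule is unknown. The lower bounds cover deterministic methods only. The algorithms require the constants $L_i$, whereas the synchronous methods of [2, 3] use a linesearch. The numerical constants were chosen to keep the proofs short and have not been optimized.
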